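# SOLVING CONIC LINEAR SYSTEMS OVER SCALABLE CONES TO RELATIVE ACCURACY, AT A COST INDEPENDENT OF THE DATA

Claude

*Autonomous unpublished manuscript*

We study conic linear systems over *scalable* cones given by a projection oracle. These include the semidefinite cone and, in suitable coordinates, every product of pointed solid closed convex cones. A deterministic algorithm finds either a strict solution or a certificate of inconsistency with relative error $\varepsilon$. Its number of arithmetic operations does not depend on the data: it is polynomial in the dimension, in $\log(1/\varepsilon)$, and in the logarithms of two parameters of the cone. Writing down the answer also requires some root extractions. We deduce that Renegar's condition number can be replaced, in complexity bounds, by the reciprocal of the distance to ill-posedness under rescalings of the columns. In the oracle model the resulting bound is optimal, up to a polynomial, on every instance.

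**1. Introduction.** Let $K\subset\mathbf R^n$ be a closed convex cone with nonempty interior and dual cone $K^*$, and let $A$ be a real $m\times n$ matrix of rank $m$. We call $A$ *consistent* if the system

$$Ax=0,\qquad x\in\operatorname{int}K \tag{1.1}$$

has a solution. Equivalently, the convex process $\Phi$ obtained by restricting $A$ to $K$ is surjective. By separation, $A$ is inconsistent exactly when we can solve

$$y\in\operatorname{range}A^T,\qquad 0\ne y\in K^*. \tag{1.2}$$

Renegar's *condition number* $C(A)$ is $\|A\|$ divided by the distance from $A$ to the matrices of the opposite kind. For consistent $A$ this distance is $\|\Phi^{-1}\|^{-1}$, by the theorem of Lewis (1999). It matters because (1.1) or (1.2) can be solved at a cost polynomial in $n$ and $\log C(A)$: see Renegar (1995b) and Freund and Vera (1999).

However, $C(A)$ allows every perturbation, and so penalizes systems that are merely badly scaled. Peña (2003) and Lewis (2004) therefore characterized distances under structured perturbations. This leaves the question of which distance actually governs the cost of solving the system. We show that it is enough to rescale columns. Define the *relative distance to ill-posedness*

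$$\delta(A)=\inf\{\|\Delta\|:\ \Delta\text{ diagonal},\ \|\Delta\|<1,\ \text{exactly one of }A,\ A(I+\Delta)\text{ is consistent}\},$$

with $\delta(A)=1$ if there is no such $\Delta$. After truncation at 1, both $1/C(A)$ and the componentwise relative distance are at most $\delta(A)$. For semidefinite systems, $1/\delta(A)$ can be linear in the dimension while $C(A)$ is doubly exponential.

Our results hold for the scalable cones of §2, which come with two integer parameters $q,\theta$ and a projection oracle. Costs are counted in the real-number model, with at most $n$ root extractions to write down the answer.

- In $\operatorname{poly}(n,\log(q\theta/\varepsilon))$ operations we solve (1.1) exactly or (1.2) to relative accuracy $\varepsilon$, whatever $A$ is (Theorem 4.6).
- If $\delta(A)>0$, we solve one of the two systems exactly in $\operatorname{poly}(n,\log(q\theta/\delta(A)))$ operations (Theorem 5.2).
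- A deterministic algorithm that knows the cone only through its oracle needs a query of length at least $\frac12\log(1/\delta(A))-O(\log 2n\theta)$ (Theorem 5.3).

For example, given real symmetric $N\times N$ matrices $A_1,\dots,A_m$, in $\operatorname{poly}(m,N,\log(1/\varepsilon))$ operations we find either

$$X\succ0\ \text{ with }\ \operatorname{tr}A_iX=0\ \text{ for all }i,\qquad\text{or}\qquad 0\neq Y\in\operatorname{span}\{A_i\}\ \text{ with }\ Y+\varepsilon\operatorname{Diag}Y\succeq0 .$$

For the nonnegative orthant, $\delta(A)$ is always 1. That case is Smale's ninth problem, solved by OpenAI (2026) after partial results by Tardos (1986), Vavasis and Ye (1996), and Dadush et al. (2020). For semidefinite and general cones, the bounds we know of depend on $C(A)$ or on an angle between $\ker A$ and $K$: see Amelunxen and Bürgisser (2012), Peña and Soheili (2017), and Peña and Roshchina (2020). Those quantities remain sensitive to scaling. Second-order cones can be treated approximately by linear programming (Ben-Tal and Nemirovski 2001), but spectrahedra have no comparably small polyhedral approximations (Braun et al. 2015).

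The outline of our algorithm follows OpenAI (2026), as described by Comin (2026) and Fearnley (2026): search for the logarithm of a good scaling, compress logarithms of determinants as in Frank and Tardos (1987), and restart when a new scale appears. We quote the resulting theorem on fixed points in the maximum norm, and prove the compression results that we need. The additions here are an order-preserving map for nonpolyhedral cones, a transfer argument for coordinates that depend on several scale factors, and the identification of $\delta(A)$ as the measure of cost. The map is related to the rescaling method of Chubanov (2015) and to the Shapley operators of Allamigeon, Gaubert and Skomra (2018).

We do not settle exact semidefinite feasibility, since $\delta(A)$ may be zero or doubly exponentially small.

**2. Scalable cones.** Logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm. Fix positive integers $k\le n$, $q$ and $\theta$. Fix nonnegative *weights* $\omega_1,\dots,\omega_n\in q^{-1}\mathbf Z^k$, each with coordinate sum 1, such that $\omega_i$ is the $i$th unit vector for $i\le k$. For $p\in\mathbf R^k$ put

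$$D_p=\operatorname{diag}\bigl(2^{\langle\omega_1,p\rangle},\dots,2^{\langle\omega_n,p\rangle}\bigr).$$

Let $P$ be the projection setting all but the first $k$ coordinates to zero, and let $e=P(1,\dots,1)$.

A closed convex cone $K$ is *scalable* if $D_pK=K$ for all $p$, and both $K$ and $K^*$ contain the ball of radius $1/\theta$ about $e$. Duals and products of scalable cones are scalable. There are three basic examples.

- The orthant is scalable, with $k=n$ and $q=\theta=1$.
- The cone of $N\times N$ positive semidefinite matrices is scalable, with $k=N$ and $q=\theta=2$. The coordinates are the entries on and above the diagonal, $D_p$ is a diagonal congruence, and $P$ takes the diagonal part.
- Any pointed solid closed convex cone is scalable, with $k=q=1$ and some $\theta$, once the first axis is interior to both the cone and its dual. A product of such cones has one scale factor for each block.

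The *oracle* receives a rational point and a rational tolerance, and returns a rational point within that tolerance of the projection onto $K$. For the semidefinite cone it can be implemented in polynomial time. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, a step on bits, or an oracle call. Queries are written bit by bit.

For nonempty $J\subset\{1,\dots,k\}$, let $E_J$ be the span of the coordinates whose weights are supported in $J$, and let $\pi_J$ be the orthogonal projection onto $E_J$.

LEMMA 2.1 (DIAGONAL PART). *Let $K$ be scalable.*

(a) *The cone $K_J=K\cap E_J$ equals $\pi_JK$. It is scalable in $E_J$, with the same $q$ and $\theta$, and its dual there is $K^*\cap E_J$.*

(b) *If $x_1,\dots,x_k\ge0$ then $Px\in K$, and if these coordinates are positive then $Px\in\operatorname{int}K$. They are nonnegative for $x\in K$ and positive for $x\in\operatorname{int}K$.*

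(c) *Every $x\in K$ satisfies $\|x\|\le\theta\langle e,x\rangle$. If also $x_i=0$ for all $i\le k$ outside $J$, then $x\in E_J$.*

PROOF. Let $p$ be $0$ on $J$ and $t$ elsewhere. As $t\to-\infty$ we have $D_p\to\pi_J$. Hence $\pi_J$ maps both $K$ and $K^*$ into themselves, which gives (a).

In particular the unit vectors $\pi_{\{i\}}e$ lie in $K\cap K^*$. Also $D_pe\in\operatorname{int}K$ for every $p$. These facts give (b).

For nonzero $x\in K$, pairing $x$ with $e-x/(\theta\|x\|)\in K^*$ gives the inequality in (c). Under the further hypothesis, this inequality keeps $D_px$ bounded as $t\to+\infty$, so $x\in E_J$. □

The oracle for $K$ also serves $K_J$, because points of $E_J$ project into $E_J$. It serves $K^*$ by Moreau's decomposition.

Now fix a subspace $M\subset\mathbf R^n$ and a number $\varepsilon$ whose reciprocal is a positive integer. Put

$$\Lambda=k\theta,\qquad\gamma=\frac{\varepsilon}{8k},\qquad Z=\{u:\ \|u\|_\infty\le\Lambda,\ u+\gamma e\in K\}.$$

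The convex body $Z$ contains the ball of radius $\gamma/\theta$ about $0$. For a subspace $V$ and $j\le k$ define

$$\tau_j(V)=\max\{u_j:\ u\in V\cap Z\},\qquad g_j(V)=\log\max\{\tau_j(V),\tfrac14\}\in[-2,\log\Lambda].$$

Finally, define $G:\mathbf R^k\to\mathbf R^k$ by $G(p)=g(D_p^{-1}M)$.

LEMMA 2.2 (MONOTONICITY). *For all $p,p'\in\mathbf R^k$ and $j\le k$,*

$$G_j(p)-G_j(p')\le\max_i(p_i-p_i')-(p_j-p_j').$$

*If $M$ meets $\operatorname{int}K$, then $G(\bar p)\ge0$ for some $\bar p$.*

PROOF. The number $2^{p_j}\tau_j(D_p^{-1}M)$ is the maximum of $x_j$ over the set

$$\{x\in M:\ |x_\alpha|\le\Lambda2^{\langle\omega_\alpha,p\rangle}\text{ for all }\alpha,\ \ x+\gamma D_pe\in K\}.$$

By Lemma 2.1(b) this set grows with $p$, so $p\mapsto p+G(p)$ preserves order. Adding a constant to all coordinates of $p$ multiplies $D_p$ by a scalar and leaves $G$ unchanged. Adding $\max_i(p_i-p'_i)$ to all coordinates of $p'$ now gives the inequality.

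Given $x\in M\cap\operatorname{int}K$, put $\bar p_i=\log x_i$ for $i\le k$. Then $u=D_{\bar p}^{-1}x$ lies in $K$ and satisfies $Pu=e$. By Lemma 2.1(c), $u\in Z$, so $G(\bar p)\ge0$. □

To compute $g$ we use tableaux. A *basis* for $V$ is a set $B$ of coordinates such that $V=\{u:u_B=Tu_{B^c}\}$ for some matrix $T$, the *tableau*. If $M$ has tableau $T$, then $D_p^{-1}M$ has the *scaled tableau*, whose entries are $T_{\beta\alpha}2^{\langle\omega_\alpha-\omega_\beta,p\rangle}$.

LEMMA 2.3 (STABILITY). *Suppose $V$ and $V'$ have a common basis, and their tableaux differ by at most $\xi$ in each entry. Then*

$$\|g(V)-g(V')\|_\infty\le\kappa\xi,\qquad\text{where }\kappa=12n^2\Lambda^2\theta/\gamma.$$

PROOF. Given $u\in V\cap Z$, let $u'\in V'$ have the same nonbasic coordinates. Then $\|u-u'\|\le d$, where $d=n^2\Lambda\xi$. By convexity, $u'\in(1+d\theta/\gamma)Z$. Hence

$$\tau_j(V')\ge\frac{\tau_j(V)-d}{1+d\theta/\gamma}\ge\tau_j(V)-2\Lambda d\theta/\gamma .$$

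The same holds with $V$ and $V'$ exchanged. The function $\tau\mapsto\log\max\{\tau,\frac14\}$ has Lipschitz constant less than 6. □

For a rational tableau, the ellipsoid method computes $g(V)$ to any accuracy, together with rational near-maximizers in $V\cap Z$ (Grötschel, Lovász and Schrijver 1988, §4.3). The cost is polynomial in $n$, $\log(\theta/\varepsilon)$, the length of the tableau, and the number of bits required.

**3. Compressing logarithms.** The point $\bar p$ in Lemma 2.2 can be arbitrarily far from the origin. We shall therefore search a bounded model of $\mathbf R^k$. Assume $0<\dim M<n$, and let $W$ be the set of numbers $\log|T_{\beta\alpha}|$, over all nonzero entries of all tableaux of $M$.

LEMMA 3.1 (FEW INDEPENDENT SCALES). *Suppose $w\in W^s$ satisfies $|\langle\sigma,w\rangle|>1$ for every nonzero $\sigma\in\{-1,0,1\}^s$. Then $s=O(n^2\log n)$.*

PROOF. Write $M$ as the kernel of a matrix $A_0$ of full row rank. By Cramer's rule, $2^{w_i}=|\mu_i(A_0)/\mu_i'(A_0)|$, where $\mu_i,\mu_i'$ are maximal minors, regarded as polynomials in at most $n^2$ variables. For $I\subset\{1,\dots,s\}$ put

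$$f_I=\prod_{i\in I}\mu_i\prod_{i\notin I}\mu_i'.$$

By hypothesis, any two of the $2^s$ positive numbers $|f_I(A_0)|$ differ by a factor exceeding 2. Each therefore exceeds the sum of all the smaller ones. It follows that the $2^{2^s}$ sums of subfamilies of the $f_I$ take distinct values at $A_0$, and so are distinct polynomials.

Each such sum has degree at most $s$ in each variable, and integer coefficients of size at most $2^sn^{ns}$. Thus

$$2^{2^s}\le(2^{s+1}n^{ns}+1)^{(s+1)^{n^2}} .$$

Taking logarithms twice gives $s\le n^2\log(s+1)+\log(s+2+ns\log n)$, and the bound follows. □

Given a list $w\in W^s$, possibly empty, and an integer $H\ge2$, put

$$b=2(2k+1)(4q)^{2k},\qquad Q=2^{s^2}(16sb)^s,\qquad U=8(s+1)bHQ,\qquad\Omega=4bU,$$

with $Q=1$ when $s=0$. We decompose $w$ by the method of Frank and Tardos (1987). Start with $v^0=w$. As long as $\|v^{h-1}\|_\infty\ge8bHQ$, find an integer $\nu\in[1,Q]$ and a vector $d^h\in\mathbf Z^s$ with

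$$\Bigl\|\,\nu\,\frac{v^{h-1}}{\|v^{h-1}\|_\infty}-d^h\Bigr\|_\infty\le\frac1{8sb},$$

and set $\lambda_h=\|v^{h-1}\|_\infty/\nu$ and $v^h=v^{h-1}-\lambda_hd^h$. To find $\nu$ and $d^h$, approximate the normalized vector within $1/(16sbQ)$ by bisection. Then apply simultaneous Diophantine approximation with tolerance $1/(16sb)$ (Lenstra, Lenstra and Lovász 1982, Proposition 1.39).

At each step zero coordinates stay zero, and a coordinate of largest magnitude becomes zero. The process therefore stops after $r\le s$ steps, with

$$\lambda_h\ge8bH,\qquad\|v^h\|_\infty\le\frac{\lambda_h}{8sb}\quad(1\le h\le r),\qquad\|v^r\|_\infty<8bHQ. \tag{3.2}$$

Call a real number $c$ *calibrated* if there are integer *digits* $d_1,\dots,d_r\in[-U,U]$ such that the remainders $c_0=c$ and $c_h=c_{h-1}-d_h\lambda_h$ satisfy

$$|c_h|\le\frac{\lambda_h}{4b}\quad(1\le h\le r),\qquad|c_r|\le U.$$

The digits are unique. Define the *compression* of $c$ by

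$$\psi(c)=c_r+\sum_{h=1}^rd_h\Omega^{r+1-h}.$$

The calibrated numbers form a symmetric set containing $0$. The function $\psi$ is odd, and $|\psi|\le\Omega^{s+1}$.

To *round* a number $c$, choose each $d_h\in[-U,U]$ nearest to $c_{h-1}/\lambda_h$, by bisection. If $|c_r|\le U$, move $c$ by at most $2^{-H}$ so that $c_r$ becomes a multiple of $2^{-H}$. The rounding *succeeds* if this produces a calibrated number. The compression of that number is then a dyadic rational.

LEMMA 3.3 (COMPRESSION). (a) *If $\sigma\in\{-1,0,1\}^s$ and $|c-\langle\sigma,w\rangle|\le1$, then rounding $c$ succeeds.*

(b) *Let the numbers $c^i$ be calibrated, let the integers $\nu_i$ satisfy $\sum|\nu_i|\le b$, and let $|t|\le bH$. Then $t+\sum\nu_ic^i$ and $t+\sum\nu_i\psi(c^i)$ have the same sign.*

PROOF. (a) For $|t|\le2$, give the number $\langle\sigma,w\rangle+t$ the digits $\langle\sigma,d^h\rangle$, which have size at most $sQ$. Its remainders are $\langle\sigma,v^h\rangle+t$. By (3.2) they satisfy the required bounds. Hence $c$ and its rounding are both calibrated.

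(b) Let $\Sigma_h$ be the combination of the $h$th digits of the $c^i$ with coefficients $\nu_i$. If every $\Sigma_h$ vanishes, the two expressions are equal. Otherwise take the first $h$ with $\Sigma_h\ne0$. The first expression differs from $\Sigma_h\lambda_h$ by at most $\lambda_h/4+bH<\lambda_h$. The second differs from $\Sigma_h\Omega^{r+1-h}$ by at most $3bU\Omega^{r-h}<\Omega^{r+1-h}$. Both have the sign of $\Sigma_h$. □

LEMMA 3.4 (TRANSFER). *Consider finitely many inequalities in at most $2k$ unknowns,*

$$\langle a^i,p\rangle\le c^i+\hat c^i+t_i ,$$

*where $qa^i$ is integral, $\|a^i\|_1\le4$, the numbers $c^i,\hat c^i$ are calibrated, and $|t_i|\le H$. Form the compressed system by replacing $c^i,\hat c^i$ with $\psi(c^i),\psi(\hat c^i)$. If the compressed system has a solution, so does the original system.*

PROOF. A minimal face of the compressed polyhedron is defined by equality in a subsystem whose rows, say $a^1,\dots,a^l$, form a basis of the row space. Let $p$ satisfy the corresponding original inequalities with equality.

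By Cramer's rule and Hadamard's inequality, any row $a$ satisfies $\nu_0a=\sum_{i\le l}\nu_ia^i$, with $\nu_0>0$ and integers $|\nu_i|\le(4q)^{2k}$. Hence $\nu_0$ times the slack of this row at $p$ is an expression of the kind in Lemma 3.3(b). Its compressed version is $\nu_0$ times the slack on the chosen face, which is nonnegative. □

When the compressed system is rational, the subsystem in this proof can be found by rational linear programming. Thus $p$ can be computed.

No logarithm need ever be evaluated. Each number above is stored as a rational combination of 1 and the logarithms of known positive reals. The coefficients have length polynomial in $n$, $s$, $\log q$, $H$ and the lengths of any rational inputs. We find the sign of such a combination by clearing denominators and comparing two products of powers, formed by repeated squaring.

**4. Solving to relative accuracy.** In this section, "polynomial" without qualification means bounded by a fixed polynomial in $n+\log(q\theta/\varepsilon)$. We use the following consequence of OpenAI (2026), in the form proved by Lu, Xiao and Fang (2026, Lemma 4).

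THEOREM 4.1 (FIXED POINTS). *Let $f:[-1,1]^k\to[-1,1]^k$ be nonexpansive in the maximum norm, and be given by an oracle returning dyadic approximations of any requested accuracy. A deterministic algorithm finds a dyadic point $z$ with $\|f(z)-z\|_\infty\le2^{-\nu}$. Its bit complexity, including the lengths of its queries and the numbers of bits requested, is polynomial in $k$ and $\nu$.*

Keep the notation of §3. Suppose $H\ge2n+2+\log\Lambda$, and put

$$\xi=2^{2n+1-H},\qquad\zeta=(\kappa+1)\xi .$$

We *evaluate* a dyadic point $z\in\mathbf R^k$ as follows. Start from a fixed tableau of $M$. In each tableau encountered, round every number $\log|T_{\beta\alpha}|$ with $T_{\beta\alpha}\neq0$ to a calibrated number $c_{\beta\alpha}$. If a rounding fails, the evaluation *fails* and returns the offending element of $W$. Otherwise define the true and compressed *exponents*

$$\ell_{\beta\alpha}(p)=c_{\beta\alpha}+\langle\omega_\alpha-\omega_\beta,p\rangle,\qquad\tilde\ell_{\beta\alpha}=\psi(c_{\beta\alpha})+\langle\omega_\alpha-\omega_\beta,z\rangle.$$

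Visit each row once. If the row has a positive compressed exponent, pivot on an entry whose compressed exponent is largest in that row.

From the final tableau, build a rational tableau $\tilde T$. If $\tilde\ell_{\beta\alpha}\ge-H$, its entry is within $2^{-H}$ of $\operatorname{sign}(T_{\beta\alpha})2^{\tilde\ell_{\beta\alpha}}$. All other entries are zero. Let $\tilde V$ be the subspace with this tableau, and return a dyadic vector $\tilde g(z)$ within $\xi$ of $g(\tilde V)$ in each coordinate.

The final tableau also defines a polyhedron $\Pi(z)\subset\mathbf R^k$, by the constraints

$$\ell_{\beta\alpha}(p)=\tilde\ell_{\beta\alpha}\ \text{ if }\tilde\ell_{\beta\alpha}\ge-H,\qquad\ell_{\beta\alpha}(p)\le-H\ \text{ if }\tilde\ell_{\beta\alpha}<-H .$$

LEMMA 4.2 (EVALUATION). *An evaluation costs a number of operations polynomial in $n$, $\log(q\theta/\varepsilon)$, $s$, $H$ and the length of $z$. If it does not fail, then $\Pi(z)$ is nonempty. For every $p\in\Pi(z)$, the final scaled tableau is within $\xi$ of $\tilde T$ in each entry, and*

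$$\|G(p)-\tilde g(z)\|_\infty\le\zeta. \tag{4.3}$$

*If the evaluation of $z'$ also does not fail, then for every $j\le k$,*

$$z_j+\tilde g_j(z)-z_j'-\tilde g_j(z')\le\max_i(z_i-z_i')+2\zeta. \tag{4.4}$$

PROOF. We first show that every final compressed exponent is less than $2n$. Suppose one is at least $2n$. This inequality, and the weak inequalities justifying all the pivoting decisions, form a compressed system satisfied by $z$. By Lemma 3.4 (transfer), the true exponents satisfy the same inequalities at some $p$.

Follow the pivots on the tableaux scaled by this $p$. Just after a row is visited, its entries have size at most 2, allowing for rounding. Each later pivot multiplies the largest entry of that row by at most 3. The final entries are thus at most $3^{n-1}$, so the final true exponents are less than $2n$. This is a contradiction.

Consequently $\tilde T$ has entries of length $O(n+H)$, which gives the cost bound. Moreover, the constraints defining $\Pi(z)$ have the form required by Lemma 3.4, and $z$ satisfies their compressed version. Hence $\Pi(z)\neq\emptyset$.

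Let $p\in\Pi(z)$. A scaled entry with $\tilde\ell_{\beta\alpha}\ge-H$ is within $4^n2^{-H}+2^{-H}\le\xi$ of its counterpart in $\tilde T$. Every other scaled entry has size at most $2^{1-H}\le\xi$. Lemma 2.3 (stability) now gives (4.3).

For (4.4), put $t=\max_i(z_i-z'_i)-(z_j-z'_j)\ge0$. We must show $\tilde g_j(z)-\tilde g_j(z')\le t+2\zeta$. If $t>H$, this follows from the bounds on $g_j$. Otherwise consider the system

$$p\in\Pi(z),\qquad p'\in\Pi(z'),\qquad(p_i-p_i')-(p_j-p_j')\le t\quad(i\le k).$$

The pair $(z,z')$ satisfies its compressed version, so it has a solution $(p,p')$. Lemma 2.2 (monotonicity) gives $G_j(p)-G_j(p')\le t$, and (4.3) completes the proof. □

LEMMA 4.5 (STRICT SOLUTIONS). *Given a subspace $L$, in polynomially many operations we can either find a point of $L\cap\operatorname{int}K$, or conclude correctly that $(I+\varepsilon P)^{-1}L$ misses $\operatorname{int}K$. Writing down the point also requires at most $n$ root extractions $t\mapsto t^{1/\nu}$, with integers $\nu$ of polynomial length.*

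PROOF. The cases $L=\{0\}$ and $L=\mathbf R^n$ are trivial. Otherwise put $M=(I+\varepsilon P)^{-1}L$. We work in rounds, beginning with the empty list $w$.

*Rounds.* Let $R$ be the least power of 2 with $R\ge b\Omega^{s+1}$. We shall use Theorem 4.1 on the cube $[-R,R]^k$, with residual $1/8$. Choose $H$ so that $\zeta\le1/16$ and $4\zeta$ is below every tolerance that algorithm can request. The number of bits requested is polynomial in $k$ and $\log R$, and $\log R$ is polynomial in $n$, $s$, $\log q$ and $\log H$. We can therefore take $H$ polynomial in $n$, $s$ and $\log(q\theta/\varepsilon)$.

Let $\mathcal D$ be the set of dyadic points of the cube whose evaluation does not fail. For $z\in\mathcal D$, let $F_j(z)$ be the point of $[-R,R]$ nearest to

$$z_j+\tilde g_j(z)+\tfrac12 .$$

Define a map on the whole cube by

$$f_j(z)=\min\Bigl\{R,\ \inf_{z'\in\mathcal D}\bigl(F_j(z')+\|z-z'\|_\infty\bigr)\Bigr\}.$$

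This is a nonexpansive map of the cube into itself. By (4.4), $F_j-2\zeta\le f_j\le F_j$ on $\mathcal D$. Hence $F$ supplies valid oracle answers for $f$ until an evaluation fails.

Run the fixed-point algorithm with these answers, and evaluate its output too. If any evaluation fails, append the offending number to $w$ and start a new round.

By Lemma 3.3(a), no entry of $w$ is within 1 of a combination of earlier entries with coefficients in $\{-1,0,1\}$. Thus Lemma 3.1 applies, and there are $O(n^2\log n)$ rounds, each of polynomial cost. The last round produces $z\in\mathcal D$ with $\|F(z)-z\|_\infty\le1/4$.

*Case 1: $z_j>-R+1$ for every $j$.* Then $F_j(z)>-R$, so $\tilde g_j(z)\ge-3/4$ and $\tau_j(\tilde V)\ge2^{-13/16}$. For each $j\le k$, find a rational point of $\tilde V\cap Z$ whose $j$th coordinate is at least $1/2$. The sum $\tilde u$ of these points satisfies

$$\tilde u+k\gamma e\in K,\qquad\tilde u_j\ge\tfrac12-(k-1)\gamma\quad(j\le k).$$

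Compute $p\in\Pi(z)$ by Lemma 3.4. Let $u\in D_p^{-1}M$ have the same nonbasic coordinates as $\tilde u$. Since $\kappa\xi\le1$, we have $\|u-\tilde u\|\le kn^2\Lambda\xi\le\gamma/\theta$. Hence $u+(k+1)\gamma e\in K$, and $u_j\ge3/8$ for $j\le k$. As $(k+1)\gamma\le\varepsilon/4$, Lemma 2.1(b) gives

$$u+\varepsilon Pu\in K+\frac\varepsilon8e\subset\operatorname{int}K.$$

Therefore $(I+\varepsilon P)D_pu\in L\cap\operatorname{int}K$. Each diagonal entry of $D_p$ needs one root extraction.

*Case 2: $z_l\le-R+1$ for some $l$.* We claim that $M$ misses $\operatorname{int}K$. If not, Lemma 2.2 provides $\bar p$ with $G(\bar p)\ge0$.

Let $J=\{j:z_j\ge R-1\}$. For $j\notin J$ we have $F_j(z)<R$, so $\tilde g_j(z)\le-1/4$. By (4.3), $G_j<0$ throughout $\Pi(z)$.

Given $p\in\Pi(z)$, let $j$ maximize $\bar p_j-p_j$. Lemma 2.2 gives $G_j(p)\ge G_j(\bar p)\ge0$, so $j\in J$. Also $p_j-p_l\le\bar p_j-\bar p_l$. It follows that the linear program

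$$\max\{t:\ p\in\Pi(z),\ \ t\le p_j-p_l\text{ for all }j\in J\}$$

has a finite value. Its objective vector is therefore a nonnegative combination of at most $k+1$ independent constraint rows. By Cramer's rule, the multipliers sum to at most $(k+1)(4q)^{k+1}\le b/2$.

The compressed constraints have the same rows, and right-hand sides of size at most $\Omega^{s+1}+H\le2\Omega^{s+1}$. They are satisfied by $(z,2R-2)$. Applying the same multipliers gives

$$2R-2\le b\Omega^{s+1}\le R,$$

which is false since $R>2$. □

Applying this lemma to the cones $K_J$ and their duals turns its negative answer into a certificate.

THEOREM 4.6 (DATA-INDEPENDENT ALTERNATIVE). *Let $K$ be a scalable cone, given by its weights, the parameters $q,\theta$, and a projection oracle. For any real matrix $A$ of full row rank and any positive integer $1/\varepsilon$, a deterministic algorithm finds either*

(i) *a point $x\in\operatorname{int}K$ with $Ax=0$, or*

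(ii) *a nonzero $y\in\operatorname{range}A^T$ with $y+\varepsilon Py\in K^*$.*

*It uses $\operatorname{poly}(n,\log(q\theta/\varepsilon))$ operations, together with at most $n$ root extractions to write down the answer.*

*For rational $A$, a variant runs on an oracle Turing machine in time polynomial in the length of $A$ and $\log(q\theta/\varepsilon)$. It specifies the answer by a basis and by nonbasic coordinates of the form $a2^\nu$, with $a$ rational and the integer $\nu$ written in binary.*

NOTE. Outcome (ii) proves that $A(I+\varepsilon P)$ is inconsistent. For the orthant, $P=I$ and the certificate is exact.

PROOF. Let $L=\ker A$, $\varepsilon'=\varepsilon/(2k+4)$, and $S=I+\varepsilon'P$. For nonempty $J$ and an integer $t\ge0$, call $(J,t)$ *blocked* if $S^tL^\perp\cap K^*\cap E_J$ contains a nonzero vector. By separation, this means that $\pi_JS^{-t}L$ misses the interior of $K_J$ in $E_J$. We can *test* $(J,t)$ by applying Lemma 4.5, with accuracy $\varepsilon'$, to this subspace and cone. The test shows either that $(J,t)$ is not blocked or that $(J,t+1)$ is blocked.

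First test $(\{1,\dots,k\},0)$. This yields either (i) or a blocked pair. Given a blocked pair $(J,t)$ with $|J|>1$, test $(J\setminus\{j\},t)$ for each $j\in J$. If some test yields a blocked pair, move to it and repeat. We finish with a blocked pair $(J,t)$, where $t\le k$, such that either $|J|=1$ or no pair $(J\setminus\{j\},t)$ is blocked.

By Lemma 2.1(c), a vector $v$ witnessing that $(J,t)$ is blocked has $v_j>0$ for all $j\in J$. Hence $Sv=v+\varepsilon'Pv$ is interior to $K^*\cap E_J$ in $E_J$. Apply Lemma 4.5 to this cone and the subspace $S^{t+2}L^\perp\cap E_J$. The negative answer is impossible, so we obtain a nonzero $y\in L^\perp$ with $S^{t+2}y\in K^*$. Since $(1+\varepsilon')^{k+2}\le1+\varepsilon$ and $Py\in K^*$, this gives (ii). Only the final vector has to be written down.

For rational $A$, every subspace used has a description of length polynomial in the input. The elements of $W$ are then bounded in magnitude by such a polynomial. Keep the list $w$ empty, and choose $H$ to exceed that bound as well. Rounding now just means approximating a logarithm to $H$ bits, and it always succeeds. Moreover $\psi$ is the identity, so we may take $p=z$. All computations take polynomial time. Finally, the margin $\varepsilon e/8$ in Case 1 lets us round the nonbasic coordinates of the answer to polynomially many significant bits. □

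**5. Distance to ill-posedness.** We now show that the single direction $P$ in Theorem 4.6 determines $\delta(A)$, up to a factor depending only on the cone.

By Lemma 2.1(b), if $A(I+tP)$ is consistent, then so is $A(I+t'P)$ whenever $-1<t'<t$. Hence the numbers $t\in[0,1]$ for which $A(I+tP)$ and $A(I+tP)^{-1}$ are both consistent, or both inconsistent, form an interval containing $0$. Let $\rho(A)$ be its supremum.

LEMMA 5.1 (ONE DIRECTION SUFFICES). *For a scalable cone,*

$$\frac{\rho(A)}{4k\theta^2}\le\delta(A)\le\rho(A).$$

PROOF. The upper bound follows from the definitions. For the lower bound, fix $0<t<\rho(A)$.

We claim that if $x\in K$ and $\Gamma$ is diagonal with $\|\Gamma\|\le t/(2k\theta^2)$, then

$$(I+\Gamma)(x+tPx)\in x+K.$$

This is trivial for $x=0$. Otherwise, by Lemma 2.1, we may pass to a suitable $E_J$ and rescale so that $Px=e$. Then $\|x+te\|\le2k\theta$, so $te+\Gamma(x+te)\in K$. This proves the claim, which also holds for $K^*$.

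Let $\Delta$ be diagonal with $\|\Delta\|\le t/(4k\theta^2)$. If $A$ is consistent, some $x\in\operatorname{int}K$ satisfies $A(x+tPx)=0$. The claim, with $I+\Gamma=(I+\Delta)^{-1}$, shows that $A(I+\Delta)$ is consistent.

If $A$ is inconsistent, then so is $A(I+tP)^{-1}$. Thus some nonzero $y\in K^*$ has $y+tPy\in\operatorname{range}A^T$. The claim for $K^*$, with $\Gamma=\Delta$, shows that $A(I+\Delta)$ is inconsistent. □

THEOREM 5.2 (COMPLEXITY AND RELATIVE DISTANCE). *Let $K$ and $A$ be as in Theorem 4.6, and suppose $\delta(A)>0$. Without knowing $\delta(A)$, a deterministic algorithm solves (1.1) or (1.2) exactly, using*

$$\operatorname{poly}\Bigl(n,\ \log\frac{q\theta}{\delta(A)}\Bigr)$$

*operations and at most $n$ root extractions. For rational $A$, with the output format of Theorem 4.6, the Turing time is polynomial in the length of $A$ and $\log(q\theta/\delta(A))$.*

PROOF. For $\varepsilon=\frac12,\frac14,\dots$, apply Theorem 4.6 to both $A$ and $A(I+\varepsilon P)^{-1}$. Outcome (i) for the first matrix solves (1.1). Outcome (ii) for the second gives a vector $y$ such that $y+\varepsilon Py$ solves (1.2). In either event, write down the answer and stop.

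If neither event occurs, then $A(I+\varepsilon P)$ is inconsistent while $A(I+\varepsilon P)^{-1}$ is consistent. This forces $\varepsilon\ge\rho(A)\ge\delta(A)$. □

The converse adapts an observation of Renegar (1995a): no algorithm can answer before its information separates the instance from those of the opposite kind.

THEOREM 5.3 (LOWER BOUND FOR EACH INSTANCE). *Let $K$ be scalable with parameter $\theta$, and suppose $0<4k\theta^2\delta(A)<1$. Consider a deterministic algorithm that never decides consistency wrongly, for any valid oracle of any scalable cone with the same weights and parameter $2\theta$. Run it on $A$, with an oracle for $K$ whose errors are at most half the requested tolerances. If it halts, it makes a query at some point $x$, with tolerance $\eta$, such that*

$$\frac{\|x\|}{\eta}\ge\bigl(32k\theta^2\delta(A)\bigr)^{-1/2}.$$

PROOF. By Lemma 5.1, $\rho(A)<1$. Take $t\in(\rho(A),1)$. For one of the two cones $K'=(I+tP)^{\pm1}K$, replacing $K$ by $K'$ reverses the consistency of $A$. The cone $K'$ is scalable with parameter $2\theta$. Each point $u$ of either $K$ or $K'$ is within $t\|u\|$ of the other cone.

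Let $u$ and $u'$ be the projections of a point $x$ onto $K$ and $K'$. The vector $x-u$ is orthogonal to $u$ and lies in $-K^*$, so

$$\langle x-u,u'-u\rangle\le\|x-u\|\operatorname{dist}(u',K)\le t\|x\|^2 .$$

Adding the corresponding inequality for $K'$ gives $\|u-u'\|\le\sqrt{2t}\,\|x\|$.

If every query had $\|x\|/\eta\le(8t)^{-1/2}$, all the answers would also be valid for $K'$. The algorithm would then be wrong for one of the two cones. Now let $t\downarrow\rho(A)$ and apply Lemma 5.1. □

NOTES. (1). The gap between $1/\delta(A)$ and $C(A)$ appears already in Khachiyan's system (see Pataki and Touzov 2024):

$$x_1-2t>0,\qquad\begin{pmatrix}t&x_i\\x_i&x_{i+1}\end{pmatrix}\succ0\quad(1\le i<N).$$

Write it in the form (1.1), with $k=2N-1$ and $\theta=2$. Every solution has $x_N/t>2^{2^{N-1}}$. By the theorem of Lewis (1999), some $u\in K$ satisfies $Au=-Ae$ and $\|u\|\le C(A)\sqrt k$. Then $u+e$ is a solution with $t\ge1$, so

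$$(C(A)+1)\sqrt k>2^{2^{N-1}}.$$

On the other hand, the solution $t=1$, $x_1=3$, $x_{i+1}=9x_i^2$ stays interior to the cone when its diagonal part is halved. Hence $\rho(A)=1$ and $\delta(A)\ge1/(16k)$.

(2). The real-number and Turing bounds concern two variants of the algorithm. We do not claim that the repeated squaring in the first variant keeps rational numbers short.

**References**

Allamigeon, X., S. Gaubert, M. Skomra. 2018. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. *J. Symbolic Comput.* **85** 25–54.

Amelunxen, D., P. Bürgisser. 2012. A coordinate-free condition number for convex programming. *SIAM J. Optim.* **22** 1029–1041.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** 193–205.

Braun, G., S. Fiorini, S. Pokutta, D. Steurer. 2015. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* **40** 756–772.

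Chubanov, S. 2015. A polynomial projection algorithm for linear feasibility problems. *Math. Programming* **153** 687–713.

Comin, C. 2026. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.

Dadush, D., S. Huiberts, B. Natura, L. A. Végh. 2020. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Proc. 52nd ACM Sympos. Theory Comput.* 761–774.

Fearnley, J. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217.

Frank, A., É. Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** 49–65.

Freund, R. M., J. R. Vera. 1999. Condition-based complexity of convex optimization in conic linear form via the ellipsoid algorithm. *SIAM J. Optim.* **10** 155–176.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

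Lenstra, A. K., H. W. Lenstra, L. Lovász. 1982. Factoring polynomials with rational coefficients. *Math. Ann.* **261** 515–534.

Lewis, A. S. 1999. Ill-conditioned convex processes and conic linear systems. *Math. Oper. Res.* **24** 829–834.

——, 2004. The structured distance to ill-posedness for conic systems. *Math. Oper. Res.* **29** 776–785.

Lu, T., H. Xiao, Q. Fang. 2026. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.

OpenAI. 2026. Manuscript on strongly polynomial linear programming. Cited through Comin (2026), Fearnley (2026), and Lu, Xiao and Fang (2026).

Pataki, G., A. Touzov. 2024. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.* **34** 977–1005.

Peña, J. 2003. A characterization of the distance to infeasibility under block-structured perturbations. *Linear Algebra Appl.* **370** 193–216.

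——, V. Roshchina. 2020. A data-independent distance to infeasibility for linear conic systems. *SIAM J. Optim.* **30** 1049–1066.

——, N. Soheili. 2017. Solving conic systems via projection and rescaling. *Math. Programming* **166** 87–111.

Renegar, J. 1995a. Incorporating condition measures into the complexity theory of linear programming. *SIAM J. Optim.* **5** 506–524.

——, 1995b. Linear programming, complexity theory and elementary functional analysis. *Math. Programming* **70** 279–351.

Tardos, É. 1986. A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **34** 250–256.

Vavasis, S. A., Y. Ye. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming* **74** 79–120.
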